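\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\T{\mathcal T}
\newcommand\At{\mathcal A}
\newcommand\Rel{\mathcal R}
\newcommand\R{\mathbb R}
\newcommand\LKT{\ensuremath{\mathsf{LK}(\T)}}
\newcommand\Res{\mathrm{Res}}
\newcommand\cut{\mathsf{cut}}
\newcommand\lit{\mathsf{lit}}
\newcommand\non[1]{{#1}^{\perp}}
\newcommand\PT{\mathsf P}
\newcommand\NP{\mathsf{NP}}

\begin{document}
\title{The strength of polynomial-time procedure calls\\
over Booleans, finite sorts and the rationals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With cuts on literals and clauses, the calculus \LKT\ of Farooque and Lengrand~\cite{FL12} is the proof system of \textsf{DPLL}($\T$) with arbitrary new literals. We bound its strength for procedures over arbitrary signatures, assuming identity, weakening, instantiation and consistency.

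Suppose the variables of a CNF are given to the procedure as Booleans with an equivalence literal. Then either the procedure solves an $\NP$-hard problem, or the calculus is simulated by resolution over parities, or it is simulated by $\Res(2)$. Both systems are attained. We prove corresponding theorems for variables of a finite sort and for signs of rational variables. In these three settings, some polynomial-time procedure yields polynomial-size proofs of the pigeonhole principle if and only if $\PT=\NP$.

Finally, unless $\PT=\NP$, every polynomial-time procedure extending linear rational arithmetic needs $2^{\Omega(m)}$ calls on one fixed family of formulae with $O(m)$ literals, even with cuts on all quantifier-free formulae.
\end{abstract}

\tableofcontents

\section{The calculus and its procedures}

The cuts of \LKT\ may introduce literals that do not occur in the sequent being proved. A procedure that understands more symbols can therefore shorten proofs of sequents in which those symbols never appear, as Gaussian elimination does for clauses that encode parity constraints. We ask how much can be gained in this way while the procedure remains polynomial-time.

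We work over a countable many-sorted signature, with infinitely many variables of each sort. The negation of a literal $l$ is $\non l$. The letter $S$ ranges over finite sets of literals.

\begin{definition}[Procedures]
A \emph{procedure} is a predicate $\T$ on finite sets of literals with the following properties.
\begin{description}
\item[Identity] $\T(l,\non l)$.
\item[Weakening] $\T(S)$ implies $\T(S,S')$.
\item[Instantiation] $\T(S)$ implies $\T(S\{t/x\})$.
\item[Consistency] $\T(S,l)$ and $\T(S,\non l)$ together imply $\T(S)$.
\end{description}
A set $S$ is \emph{consistent} when $\T(S)$ fails. The procedure is \emph{hard} if 3-SAT has a polynomial-time many-one reduction to the problem of recognising consistent sets.
\end{definition}

The last three properties are the assumptions of~\cite{FL12}, contraction being automatic for sets. All four are assumed in~\cite{FGL13}. They hold whenever $\T$ is unsatisfiability in a class of structures. If $\PT\ne\NP$, no polynomial-time procedure is hard.

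We use three immediate consequences freely. If $S\sigma$ is consistent for a simultaneous substitution $\sigma$, then so is $S$. A consistent set can be extended consistently so as to decide any finitely many atoms. If $S$ is consistent and $\T(S',\non l)$ for some $S'\subseteq S$, then $S,l$ is consistent.

\begin{definition}[The quantifier-free calculus]
In each pair $l,\non l$, one literal is positive and the other negative. Formulae are built from literals with the positive connectives $\wedge^+,\vee^+$ and the negative connectives $\wedge^-,\vee^-$. Negation exchanges $\wedge^+$ with $\vee^-$, and $\vee^+$ with $\wedge^-$. Figure~\ref{fig} recalls the quantifier-free rules of \LKT\ and three of its cuts, numbered as in~\cite{FL12}. There, $p$ is a positive literal, $P$ a positive formula, $N$ a negative formula, $L$ a positive formula or a literal, and $\lit(\Gamma)$ is the set of literals that are members of $\Gamma$.
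\end{definition}

\begin{figure}[ht]
\[
\begin{array}{|c|}
\hline\\[-6pt]
\dfrac{\Gamma\vdash[A]\quad\Gamma\vdash[B]}{\Gamma\vdash[A\wedge^+B]}\qquad
\dfrac{\Gamma\vdash[A_i]}{\Gamma\vdash[A_1\vee^+A_2]}\qquad
\dfrac{}{\Gamma,p\vdash[p]}\qquad
\dfrac{\T(\lit(\Gamma),\non p)}{\Gamma\vdash[p]}\\[14pt]
\dfrac{\Gamma\vdash A,\Delta\quad\Gamma\vdash B,\Delta}{\Gamma\vdash A\wedge^-B,\Delta}\qquad
\dfrac{\Gamma\vdash A,B,\Delta}{\Gamma\vdash A\vee^-B,\Delta}\qquad
\dfrac{\T(\lit(\Gamma))}{\Gamma\vdash}\\[14pt]
\dfrac{\Gamma\vdash N}{\Gamma\vdash[N]}\,\mathsf{release}\qquad
\dfrac{\Gamma,\non L\vdash\Delta}{\Gamma\vdash L,\Delta}\,\mathsf{store}\qquad
\dfrac{\Gamma,\non P\vdash[P]}{\Gamma,\non P\vdash}\,\mathsf{focus}\\[12pt]
\hline\\[-6pt]
\dfrac{\Gamma\vdash A,\Delta\quad\Gamma\vdash\non A,\Delta}{\Gamma\vdash\Delta}\,\cut_7\qquad
\dfrac{\Gamma,l\vdash\Delta\quad\Gamma,\non l\vdash\Delta}{\Gamma\vdash\Delta}\,\cut_8\\[14pt]
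\dfrac{\Gamma,l_1,\dots,l_k\vdash\Delta\quad
\Gamma,(l_1^\perp\vee^-\dots\vee^-l_k^\perp)\vdash\Delta}{\Gamma\vdash\Delta}\,\cut_9\\[12pt]
\hline
\end{array}
\]
\caption{Quantifier-free \LKT\ and its cuts}\label{fig}
\end{figure}

A \emph{clause} is a non-empty $\vee^-$-disjunction of literals. For a clause $C$, we write $\neg C$ for the set of negations of its literals.

\begin{definition}[Refutations]
A \emph{$\T$-refutation} of a finite set $\Phi$ of clauses is a list of finite sets of literals, ending with $\emptyset$, in which every member $S$ has one of the following justifications.
\begin{description}
\item[Call] $\T(S)$.
\item[Input] $\neg C\subseteq S$ for some $C\in\Phi$.
\item[Split] $S'\subseteq S\cup\{l\}$ and $S''\subseteq S\cup\{\non l\}$, for some literal $l$ and earlier members $S',S''$.
\end{description}
The \emph{size} of a refutation, or of a proof in \LKT, is its number of lines plus its number of literal occurrences.
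\end{definition}

Negating every line gives resolution with theory lemmas on unrestricted literals. This is the system $\Res^*(\T)$ that Robere, Kolokolova and Ganesh~\cite{RKG18} use to model \textsf{DPLL}($\T$)~\cite{NOT06} with new literals. A literal counts as one however large its terms are, which only strengthens our lower bounds.

\begin{lemma}[Proofs and refutations]\label{lem:proofs}
Proofs of $\Phi\vdash$ in $\LKT+\cut_8+\cut_9$ and $\T$-refutations of $\Phi$ can be translated into each other. The size of the translation is polynomial in the original size and the size of $\Phi$.
\end{lemma}
\begin{proof}
In such a proof, contexts consist of clauses, a formula in focus is a $\wedge^+$-conjunction of literals, and $\Delta$ is empty or a single literal. The \emph{base} of a sequent is $B=\lit(\Gamma)\cup\non\Delta$, with $\Delta$ empty for focused sequents. Bases only grow towards the leaves. The only \emph{target} of an unfocused sequent is $B$. The targets of a focused sequent are the sets $B\cup\{\non l\}$, for $l$ a literal of the focus.

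Traverse the proof depth-first, left premisses first, and list the targets of each sequent on leaving it. For every clause $C$ of the current context, $B\cup\neg C$ can be listed in one step. Indeed, it is an input if $C\in\Phi$, and a call if $C$ is a literal. Otherwise $C$ comes from a $\cut_9$, and the set contains the target of the left premiss of that cut. The targets are now justified as follows.
\begin{itemize}
\item At a leaf, the target is a call.
\item For $\wedge^+$, $\mathsf{release}$, $\mathsf{store}$, and $\cut_9$ with $k\ge2$, each target is a target of a premiss.
\item For $\cut_8$, and $\cut_9$ with $k=1$, the target follows by a split.
\item For $\mathsf{focus}$ on $\non C$, we have $B\cup\neg C$, and $B\cup\{l\}$ for each $l\in C$. Successive splits on the literals of $C$ give $B$.
\end{itemize}
The base of the root consists of unit clauses of $\Phi$, which are removed by splits against inputs.

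Conversely, introduce the negations of the non-empty members of a refutation, in order, by $\cut_9$. Each left premiss, and the last right premiss, is closed by a call or reduces by at most one $\cut_8$ to sequents whose context contains a clause $C$ and all of $\neg C$. Such a sequent is closed by Identity, after focusing on $\non C$ and decomposing it if $C$ is not a literal.
\end{proof}

\begin{definition}[Propositional inputs]\label{def:kinds}
Fix a literal $\pi(x)$ whose only variable is $x$. Write $t^1$ for $\pi(t)$ and $t^0$ for $\non{\pi(t)}$. For a CNF $F$ in $p_1,\dots,p_n$, let $F^\pi$ result from replacing each $p_i$ by $\pi(x_i)$. We consider three kinds of pairs $(\T,\pi)$.
\begin{description}
\item[Boolean] The set $\{x^0,y^1\}$ is consistent, and there is a literal $x\approx y$ in the variables $x,y$ such that $\T(x^b,y^{1-b},x\approx y)$ and $\T(x^b,y^b,\non{(x\approx y)})$ for $b=0,1$.
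\item[Finite] The set $\{x^0,y^1\}$ is consistent, and the sort of $x$ has a finite set $A$ of closed terms with this property: for every $S$ and every variable $w$ of that sort, if $\T(S\{a/w\})$ for all $a\in A$, then $\T(S)$.
\item[Arithmetic] The sort of $x$ carries rational constants, addition, multiplication by each rational, and a predicate $t>0$. Literals built from these symbols and variables are \emph{linear}. The empty set is consistent, $\T(S)$ holds for every set of linear literals without a rational solution, and $\pi(x)$ is $x>0$. In this case we also call $\T$ itself arithmetic.
\end{description}
\end{definition}

Nothing is assumed about the other sorts, predicates and function symbols. They may be infinitely many, and need not be definable from the symbols above. In the Boolean case, the sort of $x$ need not have only two elements.

\begin{definition}[Propositional systems]
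The lines of \emph{DNF resolution} are DNFs. It has axioms $p\vee\neg p$, weakening, and the rules
\[
\frac{D\vee l_1\quad\cdots\quad D\vee l_k}{D\vee\bigwedge_i l_i}
\qquad\qquad
\frac{D\vee\bigwedge_i l_i\quad D'\vee\bigvee_i\neg l_i}{D\vee D'}.
\]
Allowing at most two literals per term gives $\Res(2)$~\cite{Kra01}, and allowing one gives resolution. The lines of $\Res(\oplus)$, or resolution over parities~\cite{IS20}, are disjunctions of affine equations over $\mathbb F_2$. Its rules are resolution on a pair $f=0$, $f=1$, and passing from a line to any line that it implies.

A system \emph{simulates} $(\T,\pi)$ if, whenever $F$ has $n$ variables and $F^\pi$ has a $\T$-refutation of size $s$, the system has a refutation of $F$ of size $(s+n)^{O(1)}$. This concerns size only: the translation is not required to be efficiently computable.
\end{definition}

\section{Shadows and robust sets}

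We translate a refutation by attaching a set of Boolean assignments to each line.

\begin{definition}[Shadows]
Let $\At$ be a finite set of atoms, including those of $\pi(x_1),\dots,\pi(x_n)$. A \emph{shadow} maps each set $S$ of literals over $\At$ to a set $K(S)\subseteq\{0,1\}^n$, so that
\begin{itemize}
\item $K(\emptyset)=\{0,1\}^n$, and $K(S)=\emptyset$ whenever $\T(S)$;
\item $K(S)=K(S,l)\cup K(S,\non l)$;
\item $\alpha_i=b$ for every $\alpha\in K(\{x_i^b\})$.
\end{itemize}
\end{definition}

The second condition implies that $K(S)$ shrinks as $S$ grows. We count the empty set as an affine subspace and as a subcube.

\begin{lemma}[Simulation from shadows]\label{lem:shadow}
Fix a row of the following table. If, for all $n$ and $\At$, there is a shadow of the kind on the left, then the system on the right simulates $(\T,\pi)$.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Every $K(S)$ is & System\\
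\hline
a subcube & resolution\\
an affine subspace of $\mathbb F_2^n$ & $\Res(\oplus)$\\
defined by a 2-CNF & $\Res(2)$\\
defined by a Horn or dual Horn CNF with $O(n|S|)$ clauses & DNF resolution\\
\hline
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
Let $\At$ contain all the atoms used in a $\T$-refutation of $F^\pi$. For each member $S$, the set $K=K(S)$ is empty, or consists of assignments falsifying one fixed clause of $F$, or is contained in the union $K'\cup K''$ of two earlier shadows. We derive in turn a line expressing the complement of each $K$. The last one is the empty line.
\begin{itemize}
\item In the first two rows, only the case where $K\subseteq K'\cup K''$ and $K$ lies in neither set needs an argument. Then $K\cap K'$ and $K\cap K''$ are proper subspaces of $K$, so each contains at most half of its points. Hence they are $K\cap\{f=0\}$ and $K\cap\{f=1\}$ for an affine function $f$. For subcubes, $f$ can be taken to be a literal. Two weakenings and a resolution step suffice.

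\item In the last two rows, let $G,G',G''$ be CNFs defining $K,K',K''$, with any empty clause replaced by two complementary units. Write $\overline G$ for the DNF negating $G$. For $c\in G$, the line $\overline G\vee c$ follows from axioms. Every clause $c$ implied by a 2-CNF, Horn or dual Horn formula $G$ has a polynomial-size resolution derivation from $G$. So $\overline G\vee c$ has a polynomial-size derivation for all such $c$.

If $K$ is empty, take for $c$ the empty clause. If $K\subseteq K'\cup K''$, then $G$ implies $c'\vee c''$ for all $c'\in G'$ and $c''\in G''$, and we derive every $\overline G\vee c'\vee c''$. Cutting away the terms of $\overline{G''}$ one at a time gives $\overline G\vee c'$. Cutting away the terms of $\overline{G'}$ then gives $\overline G$. An input clause is handled in the same way, with $\overline{G'}$ and $\overline{G''}$ both equal to that clause. For 2-CNFs, all terms have at most two literals.\qedhere
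\end{itemize}
\end{proof}

To prove that a procedure is hard, we shall combine sets of literals as gadgets. The difficulty is that two consistent sets can be jointly inconsistent even if they share no variable. We therefore select a family of sets that can always be combined, and outside which every set can be excluded by a finite side condition. This is a syntactic version of the construction of existentially closed models~\cite{Hod85}. We write $S\uplus S'$ for the union after renaming variables apart.

\begin{lemma}[Robust sets]\label{lem:robust}
Every consistent set $D_0$ belongs to a family of finite sets of literals, called \emph{robust}, with the following properties.
\begin{enumerate}
\item[(R1)] Robust sets are consistent. If $S\sigma$ is contained in a robust set, then $S$ is robust.
\item[(R2)] If $S$ is robust, then $S,l$ or $S,\non l$ is robust.
\item[(R3)] If $S$ and $S'$ are robust, then so is $S\uplus S'$.
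\item[(R4)] Given finitely many non-robust sets, there is a robust $D$ with $\T(S\uplus D)$ for each of those sets $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Enumerate the finite sets of literals as $S_0,S_1,\dots$. Put $D_{k+1}=D_k\uplus S_k$, renaming only $S_k$, if this set is consistent. Otherwise put $D_{k+1}=D_k$. Call $S$ robust if $S\sigma\subseteq D_k$ for some $\sigma$ and $k$.

Properties (R1) and (R3) are immediate. If $S_k$ is not robust, it was rejected at stage $k$, so $\T(S_k\uplus D_j)$ for every $j\ge k$. This gives (R4).

For (R2), suppose that $S$ is robust and neither extension is. For large $j$, both $(S,l)\uplus D_j$ and $(S,\non l)\uplus D_j$ are inconsistent. By Consistency, so is $S\uplus D_j$. But for large $j$ a substitution maps this set into $D_j$, which is consistent.
\end{proof}

\section{Booleans and finite sorts}

For a finite family $\Rel$ of relations, $\mathrm{CSP}(\Rel)$ is the satisfiability problem for conjunctions of constraints from $\Rel$. On $\{0,1\}$, Schaefer's theorem~\cite{Sch78} says that it is $\NP$-complete unless one of the following properties is shared by all non-empty members of $\Rel$: containing the all-0 tuple, containing the all-1 tuple, being Horn, being dual Horn, being affine, being defined by a 2-CNF. A relation is affine exactly when it is closed under $x\oplus y\oplus z$, and is defined by a 2-CNF exactly when it is closed under majority.

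\begin{theorem}[Booleans]\label{thm:bool}
If $(\T,\pi)$ is Boolean and $\T$ is not hard, then $(\T,\pi)$ is simulated by $\Res(\oplus)$ or by $\Res(2)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:robust} with $D_0=\{x^0,y^1\}$. For distinct variables $\bar x=x_1,\dots,x_n$, write $\bar x^\alpha=\{x_1^{\alpha_1},\dots,x_n^{\alpha_n}\}$ and put
\[
K_{\bar x}(S)=\{\alpha\in\{0,1\}^n : S\cup\bar x^\alpha\text{ is robust}\}.
\]
Every $\bar x^\alpha$ is robust, since a substitution maps it into $D_0$. Together with (R1), (R2) and Identity, this shows that $K_{\bar x}$ is a shadow. If all the relations $K_{\bar x}(S)$ are affine, or all are defined by 2-CNFs, Lemma~\ref{lem:shadow} applies.

Otherwise, let $\Rel$ consist of one such relation that is not affine, one that has no 2-CNF, and $K_{x,y}(\{\non{(x\approx y)}\})$. The last relation is $\{01,10\}$, by (R1) and (R2), and it has none of the first four properties in Schaefer's list. So $\mathrm{CSP}(\Rel)$ is $\NP$-complete. We reduce it to consistency.

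Fix a presentation $K_{\bar x}(S)$ of each member of $\Rel$. Let $D$ be given by (R4) for the finitely many sets $S\cup\bar x^\alpha$ that are not robust. Map an instance to the set $U$ consisting of
\begin{itemize}
\item one copy of $D$ on fresh variables;
\item for each constraint $(w_1,\dots,w_n)\in K_{\bar x}(S)$, a copy of $S$ on fresh variables, in which $\bar x$ is renamed to $\bar u$, together with the literals $u_i\approx w_i$.
\end{itemize}

Suppose that $\beta$ solves the instance. Add to each copy of $S$ the literals $u_i^{\beta(w_i)}$. The resulting sets are robust, and so are $D$ and the sets $\{w^{\beta(w)}\}$. They share no variables, so their union is consistent by (R3). The negation of each $u_i\approx w_i$ is inconsistent with two literals of this union. All the literals $u_i\approx w_i$ can thus be added, and $U$ is consistent.

Conversely, suppose that $U$ is consistent, and extend it to decide every $\pi(u_i)$ and $\pi(w)$. The literal $u_i\approx w_i$ forces $u_i$ and $w_i$ to receive the same value. If $\bar u$ receives $\alpha$, then $(S\cup\bar x^\alpha)\uplus D$ is consistent, so $\alpha\in K_{\bar x}(S)$ by the choice of $D$. The instance is therefore satisfiable. Hence $\T$ is hard, a contradiction.
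\end{proof}

\begin{proposition}[Both systems are attained]
For each of $\Res(\oplus)$ and $\Res(2)$, there is a Boolean pair with a polynomial-time procedure whose refutations of CNFs are polynomially equivalent in size to that system.
\end{proposition}
\begin{proof}
Let $\T$ be unsatisfiability over $\{0,1\}$, and let $\pi(x)$ say that $x=1$. For $\Res(\oplus)$, take a parity predicate of each arity and decide $\T$ by Gaussian elimination. For $\Res(2)$, take a predicate for each Boolean function of at most two arguments and decide $\T$ by 2-SAT.

Read equations, respectively terms, as literals. A step from a line $C$ to an implied line $C'$ becomes the calls $\neg C'\cup\{l\}$, for $l\in C$, followed by splits. Every other inference has boundedly many principal literals, and takes boundedly many calls and splits. For the converse, fix the variables other than $x_1,\dots,x_n$ to $0$, and apply Lemma~\ref{lem:shadow} with $K(S)$ the solution set of $S$.
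\end{proof}

For finite sorts we can do without an equivalence literal. We use two results about finite algebras that are \emph{idempotent}, meaning that $f(a,\dots,a)=a$ for every operation $f$. An algebra is called a \emph{set} if all its operations are projections.
\begin{itemize}
\item Let $\Rel$ be a family of relations on a finite domain, and consider the algebra of all idempotent operations preserving $\Rel$. Suppose that some quotient of a subalgebra is a set with at least two elements. Then $\mathrm{CSP}(\Rel')$, with domain elements allowed as arguments, is $\NP$-hard for some finite $\Rel'\subseteq\Rel$~\cite{BJK05}.
\item In a finite idempotent algebra, call a pair $a,b$ an \emph{edge} if the subalgebra $B$ that it generates has a maximal proper congruence $\theta$ such that one of the following holds: $B/\theta$ is a set; a term operation induces $x-y+z$ for an abelian group structure on $B/\theta$; a term operation induces the majority operation on $\{a/\theta,b/\theta\}$; a term operation induces a semilattice operation on $\{a/\theta,b/\theta\}$. The graph of edges is connected~\cite[Theorem~5]{Bul20}.
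\end{itemize}

\begin{theorem}[Finite sorts]\label{thm:fin}
If $(\T,\pi)$ is finite and $\T$ is not hard, then $(\T,\pi)$ is simulated by $\Res(\oplus)$ or by DNF resolution.
\end{theorem}
\begin{proof}
Some instance $\{a^0,b^1\}$ of $\{x^0,y^1\}$, with $a,b\in A$, is consistent. Extend it, one atom at a time, to a set $\Omega$ that contains exactly one literal of every complementary pair and whose finite subsets are consistent. For a literal $l$ and distinct variables $\bar x$ of the sort of $A$, put
\[
R(l,\bar x)=\{\bar a\in A^n : l\{\bar a/\bar x\}\in\Omega\}.
\]
The other variables of $l$ act as parameters. The family $\Rel$ of all these relations is closed under complement.

For finite $\Rel'\subseteq\Rel$, the problem $\mathrm{CSP}(\Rel')$ with domain elements as arguments reduces to consistency. Choose the variables of the instance to be fresh. Replace each constraint $\bar w\in R(l,\bar x)$ by $l\{\bar w/\bar x\}$, and add those of the finitely many literals $l\{\bar a/\bar x\}$ and $\non l\{\bar a/\bar x\}$ that belong to $\Omega$. A solution maps the resulting set into $\Omega$, so that set is consistent. Conversely, if it is consistent, then it stays consistent under some substitution of members of $A$ for the variables of the instance. By Identity, this substitution is a solution.

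Consider the algebra of idempotent operations preserving $\Rel$. Define $\chi:A\to\{0,1\}$ by $a^{\chi(a)}\in\Omega$. Both fibres of $\chi$ are non-empty and belong to $\Rel$, so both are subalgebras. Let $B$ be a minimal subalgebra on which $\chi$ is not constant. By connectivity, $B$ has an edge $a,b$ with $\chi(a)\ne\chi(b)$. By minimality, $a$ and $b$ generate $B$. Let $\theta$ witness the edge. Its classes are proper subalgebras of $B$, so $\chi$ is constant on each class.

For any $E\subseteq A$ on which $\chi$ is not constant, we obtain a shadow by putting
\[
K(S)=\{(\chi(a_1),\dots,\chi(a_n)) : \bar a\in E^n,\ S\{\bar a/\bar x\}\subseteq\Omega\}.
\]
We choose $E$ by case analysis on the edge, writing $f$ for the term operation involved.
\begin{itemize}
\item If $B/\theta$ is a set, then $\T$ is hard, which is excluded.

\item Suppose that $f$ induces $x-y+z$. The fibres of $\chi$ in $B/\theta$ are closed under this operation, so they are two cosets that partition the group. Each has at most half of the elements, so they are the two cosets of a subgroup of index two. Thus $\chi(f(u,v,w))=\chi(u)\oplus\chi(v)\oplus\chi(w)$ on $E=B$. Since $f$ preserves $E$ and every $R(l,\bar x)$, each $K(S)$ is affine.

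\item Suppose that $f$ induces majority. The union $E$ of the classes $a/\theta$ and $b/\theta$ is closed under $f$, and $\chi$ sends $f$ to majority on $E$. Each $K(S)$ is then defined by a 2-CNF.

\item Suppose that $f$ induces a semilattice operation, with $b/\theta$ absorbing after exchanging $a$ and $b$ if necessary. The map $y\mapsto f(a,y)$ preserves $b/\theta$, so it has a periodic point $b'$ there, of period $r\ge1$. Let $h(x,y)$ be the result of applying $f(x,\cdot)$ to $y$ exactly $r$ times. Then $h(a,b')=b'$, and $c=h(b',a)$ lies in $b/\theta$.

The subalgebra $H$ of $B^2$ generated by $(a,b')$ and $(b',a)$ therefore contains $(b',c)$. The subalgebra $\{y:(b',y)\in H\}$ contains $a$ and $c$, so it equals $B$ by minimality. Hence $(b',b')\in H$, that is, some term operation $g$ satisfies $g(a,b')=g(b',a)=b'$.

Take $E=\{a,b'\}$. Then $\chi$ is a bijection on $E$, so $K(S)=\bigcap_{l\in S}K(\{l\})$. It sends $g$ to $\vee$ or to $\wedge$. We treat $\vee$, the other case being dual. Both $X=K(\{l\})$ and its complement are closed under $\vee$.

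We claim that any such $X\subseteq\{0,1\}^n$ has a dual Horn CNF with at most $n+1$ clauses (compare~\cite{EIM98}). This is clear for $n=0$. For $n\ge1$, membership in $X$ is constant on some half-cube $\{\alpha_i=1\}$. Otherwise each of these half-cubes contains a point on the side not containing $(1,\dots,1)$, and the join of those points is $(1,\dots,1)$. By induction, take a CNF for $X$ on $\{\alpha_i=0\}$. Add the literal $p_i$ to all its clauses if $X$ contains $\{\alpha_i=1\}$, and otherwise add the clause $\neg p_i$. This proves the claim.
\end{itemize}
In the last three cases, Lemma~\ref{lem:shadow} concludes.
\end{proof}

\section{Linear arithmetic}

In this section $\T$ is arithmetic, and robust sets are those of Lemma~\ref{lem:robust} with $D_0=\emptyset$. Fix numerical variables $\bar x=x_1,\dots,x_n$. A \emph{box} is a product of non-empty open intervals with rational endpoints. We identify it with a set of linear literals in $\bar x$ that describes it.

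\begin{definition}[Regions]
The \emph{region} of $S$ is
\[
Z(S)=\{z\in\R^n : S\cup B\text{ is robust for every box }B\ni z\}.
\]
\end{definition}

\begin{lemma}[Properties of regions]\label{lem:regions}\leavevmode
\begin{enumerate}
\item $Z(S)$ is closed, $Z(\emptyset)=\R^n$, and $Z(S)=\emptyset$ whenever $\T(S)$.
\item $Z(S)=Z(S,l)\cup Z(S,\non l)$.
\item For a linear term $t$ in $\bar x$, we have $Z(\{t>0\})\subseteq\{t\ge0\}$ and $Z(\{\non{(t>0)}\})\subseteq\{t\le0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (R1) and (R2), a robust set stays robust when we add a linear literal that its linear literals imply over $\mathbb Q$. In particular, finite sets of true closed linear literals are robust. Substituting a rational point then shows that every box is robust. Also, if $B\subseteq B'$ as subsets of $\R^n$ and $S\cup B$ is robust, then so is $S\cup B'$.

Item 1 follows, since the complement of $Z(S)$ is a union of boxes. In item 2, the inclusion $\supseteq$ follows from (R1). If boxes $B_1,B_2$ exclude $z$ from the two regions on the right, then their intersection excludes it from both, and hence from $Z(S)$ by (R2). For item 3, a point outside the stated set lies in a box on which the literal is false.
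\end{proof}

Bodirsky, Jonsson and von Oertzen~\cite{BJO12} derive $\NP$-hardness from a gap along a rational segment in a semi-algebraic relation. The next proof adapts their idea to regions, which need not be definable or have rational witnesses.

\begin{lemma}[Convexity]\label{lem:convex}
If some region is not convex, then $\T$ is hard.
\end{lemma}
\begin{proof}
Let $Z=Z(S)$ be non-convex. Being closed, it contains distinct points $u,v$ such that the open segment between them misses $Z$. Put $I_0=(-\frac18,\frac18)$ and $I_1=(\frac78,\frac98)$. Choose a rational affine function $\tau$ with $\tau(u)\in I_0$ and $\tau(v)\in I_1$.

The open set $\tau^{-1}(I_0\cup I_1)\cup(\R^n\setminus Z)$ contains the closed segment $[u,v]$. It therefore contains a compact rational polytope $Q$ with $u$ and $v$ in its interior: take the convex hull of the closures of two small boxes. The set $Q\setminus\tau^{-1}(I_0\cup I_1)$ is compact and misses $Z$. So it is covered by finitely many boxes $B_1,\dots,B_r$ such that no $S\cup B_i$ is robust. Let $D$ be given by (R4) for these sets.

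Map a 3-CNF to the set $U$ consisting of
\begin{itemize}
\item one copy of $D$ on fresh variables;
\item for each propositional variable $w$, a copy of $S$ on fresh variables, with $\bar x$ renamed to $\bar x_w$, and linear literals expressing $\bar x_w\in Q$;
\item for each clause $c$, a linear literal expressing
\[
\sum_{w\in c}\tau(\bar x_w)+\sum_{\neg w\in c}\bigl(1-\tau(\bar x_w)\bigr)>\tfrac12.
\]
\end{itemize}
Suppose that $\tau(\bar x_w)\in I_{\beta(w)}$ for all $w$. The sum is then above $\frac58$ if $\beta$ satisfies $c$, and below $\frac38$ otherwise.

Let $\beta$ satisfy the 3-CNF. Choose boxes $B^0\ni u$ and $B^1\ni v$ inside $Q$, with $\tau(B^b)\subseteq I_b$. The sets $S\cup B^b$ are robust. By (R3), the union of $D$ and of the copies of $S\cup B^{\beta(w)}$ is consistent. Its boxes imply the remaining literals of $U$, so $U$ is consistent.

Conversely, let $U$ be consistent. Extend it to decide the atoms of every $B_i$ on every $\bar x_w$. The linear literals of the extension have a rational solution. Let $z_w\in Q$ be the value of $\bar x_w$ in it. If $z_w$ belonged to some $B_i$, the extension would contain a copy of $(S\cup B_i)\uplus D$, which is inconsistent. So $\tau(z_w)\in I_{\beta(w)}$ for some assignment $\beta$, and $\beta$ satisfies every clause.
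\end{proof}

Convexity lets us replace every atom, whatever symbols it contains, by a constant or a half-space.

\begin{theorem}[Linearisation]\label{thm:lin}
Let $\T$ be arithmetic and not hard, and let $\At$ be a finite set of atoms. To each literal $l$ over $\At$ one can assign a function $h_l$ on $\R^n$, either a constant $\pm1$ or a non-zero real linear form, so that
\begin{enumerate}
\item $h_{\non l}=-h_l$;
\item if $l$ is a linear atom $t>0$, where $t$ denotes a non-zero homogeneous form in $\bar x$, then $h_l=t$;
\item if $S$ is over $\At$ and $\T(S)$, then the system $\{h_l>0:l\in S\}$ has no real solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S_0$ be a maximal set of literals over $\At$ with $Z(S_0)=\R^n$. It is consistent. For $l\in S_0$, put $h_l=1$ and $h_{\non l}=-1$.

Consider any other complementary pair. The regions $Z(S_0,l)$ and $Z(S_0,\non l)$ cover $\R^n$. They are closed, convex by Lemma~\ref{lem:convex}, and proper by maximality, so each lies in a closed half-space. Two closed half-spaces that cover $\R^n$ have opposite normal directions. We thus obtain non-zero forms $h_l=-h_{\non l}$ and a number $M\ge0$, common to all pairs, such that
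\[
Z(S_0,\non l)\subseteq\{h_l\le M\}
\]
for every literal $l$ not decided by $S_0$. By Lemma~\ref{lem:regions}, an atom as in item 2 is not decided by $S_0$, and we may take $h_l=t$ for it.

Suppose that $h_l(z)>0$ for all $l\in S$. The members of $S$ with constant $h_l$ lie in $S_0$. After scaling $z$ by a large positive number, $h_l(z)>M$ for all the other members, so $z\notin Z(S_0,\non l)$ for each of them. Start from $z\in Z(S_0)$ and add these literals one at a time, using item 2 of Lemma~\ref{lem:regions}. This gives $z\in Z(S_0\cup S)$, so $S$ is consistent.
\end{proof}

\begin{theorem}[Signs of rationals]\label{thm:signs}
If $(\T,\pi)$ is arithmetic and $\T$ is not hard, then resolution simulates $(\T,\pi)$.
\end{theorem}
\begin{proof}
Given $\At$, apply Theorem~\ref{thm:lin}. For $\alpha\in\{0,1\}^n$, let $z(\alpha)$ have coordinates $(2\alpha_i-1)\varepsilon^i$. For small $\varepsilon>0$, every non-constant $h_l$ has at $z(\alpha)$ the sign of its first non-zero term, which depends on a single bit of $\alpha$. So
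\[
K(S)=\{\alpha : h_l(z(\alpha))>0\text{ for all }l\in S\}
\]
is a shadow whose values are subcubes, and Lemma~\ref{lem:shadow} applies.
\end{proof}

\section{Lower bounds}

The pigeonhole formula $\mathrm{PHP}_n$ has variables $p_{ij}$, for $1\le i\le n+1$ and $1\le j\le n$. Its clauses are $\bigvee_jp_{ij}$ for each $i$, and $\neg p_{ij}\vee\neg p_{i'j}$ for $i\ne i'$. It requires size $2^{n^{\Omega(1)}}$ in Frege systems of any fixed depth~\cite{PBI93,KPW95}, and hence in DNF resolution. It requires size $2^{\Omega(n)}$ in $\Res(\oplus)$, by a recent preprint of Pang~\cite[Theorem~7.2]{Pan26} that builds on work of Braun~\cite{Bra26}. Only the next theorem uses these bounds.

\begin{theorem}[The pigeonhole principle]\label{thm:php}
There is an absolute constant $\delta>0$ with the following property. Let $(\T,\pi)$ be Boolean, finite or arithmetic, with $\T$ not hard. For large $n$, every $\T$-refutation of $\mathrm{PHP}_n^\pi$, and every proof of $\mathrm{PHP}_n^\pi\vdash$ in $\LKT+\cut_8+\cut_9$, has size at least $2^{n^\delta}$.

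Moreover, $\PT=\NP$ if and only if some pair of one of these three kinds has a polynomial-time procedure and polynomial-size refutations of $\mathrm{PHP}_n^\pi$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorems~\ref{thm:bool}, \ref{thm:fin} and~\ref{thm:signs}, Lemma~\ref{lem:proofs}, and the bounds just quoted. The polynomials in the simulations do not depend on $\T$. A polynomial-time procedure with polynomial-size refutations is therefore hard, which gives $\PT=\NP$.

Conversely, assume $\PT=\NP$. Let $\T$ be unsatisfiability over $\{0,1\}$, with predicates for truth, for equivalence, and for each propositional clause $C$. Write $\langle C\rangle$ for the atom expressing $C$. This gives a Boolean pair with a polynomial-time procedure. Let $F$ be any unsatisfiable CNF. For $C\in F$, the input $\neg C$ and the calls $\{\non{\langle C\rangle},l\}$, for $l\in C$, yield $\{\non{\langle C\rangle}\}$ by splits. The call $\{\langle C\rangle:C\in F\}$ and further splits yield $\emptyset$.
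\end{proof}

For arithmetic we can bound the number of calls alone, however the propositional reasoning is done. Fix $c>0$ and an infinite family of connected 3-regular graphs $G=(V,E)$ in which every set $U$ of at most $|V|/2$ vertices has at least $c|U|$ edges leaving it~\cite{HLW06}. Orient the edges, and put $m=|V|\ge4$.

\begin{definition}[Switched flows]
Take numerical variables $s_e$, $y_{e,0}$ and $y_{e,1}$ for each edge $e$. For a vertex $v$ and bits $b_e$ on its three edges, put
\[
g_{v,b}=\sum_{e\text{ enters }v}y_{e,b_e}-\sum_{e\text{ leaves }v}y_{e,b_e}.
\]
The set $\Phi_G$ contains, for each such $v$ and $b$, the clause
\[
(g_{v,b}>0)\ \vee\ \bigvee_{e\ni v}s_e^{1-b_e},
\]
where $s^1$ is the literal $s>0$ and $s^0$ is its negation.
\end{definition}

So $\Phi_G$ has $8m$ clauses of four literals. It is unsatisfiable: the signs of the $s_e$ select some $b\in\{0,1\}^E$, and the forms $g_{v,b}$, which must then all be positive, sum to zero.

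\begin{theorem}[The number of calls]\label{thm:calls}
Let $\T$ be arithmetic and not hard. Let $\mathcal L$ be a finite family of inconsistent sets, over arbitrary literals. Suppose that every truth assignment to atoms that satisfies $\Phi_G$ makes all the literals of some member of $\mathcal L$ true. Then $|\mathcal L|\ge2^{cm/2}$.

In particular, every quantifier-free proof of $\Phi_G\vdash$ in $\LKT+\cut_7+\cut_8+\cut_9$ makes at least $2^{cm/2}$ distinct calls.
\end{theorem}
\begin{proof}
Under a truth assignment that makes no called set true, every rule of Figure~\ref{fig} is sound. So the second statement follows from the first.

Apply Theorem~\ref{thm:lin} to the atoms of $\Phi_G$ and $\mathcal L$, with $\bar x$ the variables of $\Phi_G$. The assignment that we construct will falsify every literal with $h_l=-1$, so we may ignore the members of $\mathcal L$ that contain one. For each remaining $S$, the non-constant forms $h_l$, $l\in S$, have no common positive point. By Gordan's theorem, there are a non-empty $C_S\subseteq S$, with non-constant forms, and numbers $\mu_l>0$ such that
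\begin{equation}\label{eq:dep}
\sum_{l\in C_S}\mu_lh_l=0.
\end{equation}

For $b\in\{0,1\}^E$ and $\lambda\in\R^V$, put
\[
g_{\lambda,b}=\sum_v\lambda_vg_{v,b}=\sum_{e:u\to v}(\lambda_v-\lambda_u)\,y_{e,b_e},
\]
and let $W_b$ be the space of these forms. As $G$ is connected, $g_{\lambda,b}=0$ exactly when $\lambda$ is constant. A set of forms is \emph{$b$-local} if there is a set $U$ of fewer than $m/2$ vertices such that each form is $g_{\lambda,b}$ for some $\lambda$ supported in $U$. A single $b$-local form has just one $\lambda$ with support smaller than $m/2$, because two such vectors differ by a constant and vanish at a common vertex. Say that $S$ \emph{catches} $b$ if $\{h_l:l\in C_S\}$ is contained in $W_b$ and is not $b$-local.

\medskip
\noindent\emph{Each $S$ catches at most a fraction $2^{-cm/2}$ of the vectors $b$.}
Suppose that $S$ catches $b$, and write $h_l=g_{\lambda^l,b}$ for $l\in C_S$. Partition $V$ according to the value of $(\lambda^l_v)_{l\in C_S}$. No class has more than $m/2$ vertices. Otherwise, subtracting constants would make every $\lambda^l$ vanish on that class, and the forms would be $b$-local. By expansion, at least $cm/2$ edges join different classes. For each such edge $e$, the variable $y_{e,b_e}$ occurs in some $h_l$ with $l\in C_S$. So $b'_e=b_e$ for every $b'$ caught by $S$, which proves the claim.

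\medskip
\noindent\emph{Every $b$ is caught.}
Suppose that $b$ is not. Choose a point $z$ at which all the forms of $W_b$ vanish, with $s_e>0$ when $b_e=1$ and $s_e<0$ when $b_e=0$, and at which no $h_l\notin W_b$ vanishes. This is possible because $W_b$ does not involve the $s_e$, and a form outside $W_b$ does not vanish identically on the common zero set of $W_b$. For each $b$-local $h_l$, let $\lambda^l\ne0$ be its vector of small support. Choose $w\in\R^V$ with positive entries such that no $\langle\lambda^l,w\rangle$ is zero.

Assign truth values to complementary pairs as follows.
\begin{itemize}
\item If $h_l(z)\ne0$, then $l$ is true exactly when $h_l(z)>0$.
\item If $h_l$ is $b$-local, then $l$ is true exactly when $\langle\lambda^l,w\rangle>0$.
\item Otherwise, either member of the pair may be made true.
\end{itemize}
Each $s_e^{b_e}$ is true by the first rule. Each $g_{v,b}>0$ is true by the second, since its vector is the indicator of $v$. So the assignment satisfies $\Phi_G$, and makes some $S\in\mathcal L$ true.

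For $l\in C_S$ we have $h_l(z)\ge0$, so $h_l(z)=0$ by~\eqref{eq:dep}, and $h_l\in W_b$. Since $S$ does not catch $b$, these forms are $b$-local with a common set $U$. The vector $\sum_l\mu_l\lambda^l$ is constant by~\eqref{eq:dep}, and it vanishes outside $U$, so it is zero. But its inner product with $w$ is positive, because every $l\in C_S$ is true. This is a contradiction.

\medskip
The two claims give $|\mathcal L|\ge2^{cm/2}$.
\end{proof}

\section{Conclusion}

The Consistency assumption cannot be dropped. Take function symbols for the Boolean connectives, including equivalence, and one truth predicate. Let $\T$ report only complementary pairs and violations of the truth table of a single connective. This runs in polynomial time and has all the other properties of a Boolean pair. Its refutations simulate Frege proofs, which prove the pigeonhole principle in polynomial size~\cite{Bus87}. On the other hand, a sequent $S\vdash$ of literals has a cut-free proof exactly when $\T(S)$, so Consistency is necessary for the admissibility of $\cut_8$. In our three settings, and unless $\PT=\NP$, the lower bounds are thus the price of having both cut-elimination and polynomial-time calls.

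The closest earlier work is that of Robere, Kolokolova and Ganesh~\cite{RKG18}, who relate $\Res^*(\T)$ to solvers and study its strength for equality with uninterpreted functions. The link between \LKT\ and \textsf{DPLL}($\T$) is developed in~\cite{FLM12}. Hadarean, Horn and King~\cite{HHK15} bound the number of theory lemmas from below when only input atoms may be used, whereas Theorem~\ref{thm:calls} allows any atoms of any extension that is not hard. The classifications in~\cite{Sch78,BJK05,BJO12} concern the complexity of constraints over a given structure. We have used them, or their methods, to classify proof systems. Treating constraints as proof lines goes back at least to~\cite{AKV04}. Choosing numerical truth values after seeing the refutation, as in Theorem~\ref{thm:signs}, also occurs in~\cite{Trop26}. The formulae $\Phi_G$ are modelled on Urquhart's expander formulae~\cite{Urq87}.

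Our theorems concern the input as it is given. They do not cover rewriting it into another set of clauses first. This restriction matters, since after a translation of formulae into terms, uninterpreted functions already simulate Frege proofs~\cite{RKG18}. They also do not cover cuts on quantified formulae.

The following questions remain open:
\begin{itemize}
\item whether Theorem~\ref{thm:php} holds for every literal $\pi$ such that $\{x^0,y^1\}$ is consistent, without any of the three hypotheses of Definition~\ref{def:kinds};
\item whether Theorem~\ref{thm:calls} has an analogue for procedures that extend only difference logic;
\item how strong a polynomial-time procedure can be if it satisfies Consistency but not Instantiation.
\end{itemize}

\end{document}
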